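# CRITICAL STEPS OF THE MANN-TYPE STEEPEST-DESCENT METHOD: GENERIC FINITE-DIMENSIONAL NORMS AND AFFINE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

□ *The Mann-type steepest-descent method for a variational inequality over the fixed points of a nonexpansive mapping is known to converge when the step $I-\mu F$ is a contraction. We ask how large $\mu$ can be, for a given Lipschitzian strongly accretive $F$, if the method is to converge for every nonexpansive mapping with a fixed point. First, in every smooth Banach space this critical step is at most $2/M$, where $M$ is the one-sided Lipschitz constant of $F$. Second, in a finite-dimensional smooth space it equals $2/M$ for all $F$ if and only if no linear operator of norm one has a nonreal eigenvalue of modulus one. Such norms form an open dense set, and for them the hypothesis $\delta+\lambda>1$ of Ceng, Ansari, and Yao can be deleted. Third, in Hilbert spaces of dimension at least two that hypothesis is sharp, and we compute the critical step of every affine $F$. It is governed by a numerical radius rather than by the operator norm.*

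**Keywords** Critical step size; Mann-type steepest-descent method; Nonexpansive maps; Numerical radius; Variational inequalities; Viscosity approximation.

**AMS Subject Classification** 47J25; 47J20; 47H06; 47H09; 47A12.

## 1. INTRODUCTION

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, and let $T:X\to X$ be nonexpansive with $C=\mathrm{Fix}(T)\ne\emptyset$. For a Lipschitzian and strongly accretive $F:X\to X$, consider the problem of finding $u^*\in C$ with

$$\langle F(u^*),J(u^*-v)\rangle\le 0,\quad\forall v\in C. \qquad \mathrm{VI}^*(F,C)$$

Yamada's hybrid steepest-descent method [18] treats the Hilbert space case by the iteration $x_{n+1}=(I-\alpha_nF)Tx_n$ with $\alpha_n\to0$; see [5, 12] for Banach space versions. There the factor $I-\alpha_nF$ eventually becomes a contraction. Ceng, Ansari, and Yao [4] introduced the Mann-type steepest-descent method

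$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)Tx_n-\lambda_n\mu_nF(x_n), \tag{1.1}$$

in which $F$ and $T$ are evaluated at the same point, $\lambda_n\to0$, and $\mu_n\in(0,1)$ need not tend to zero. Their convergence theorem [4, Theorem 3.5] applies in particular to Hilbert spaces and to finite-dimensional smooth spaces. It assumes that $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, with

$$\delta+\lambda>1. \tag{1.2}$$

The role of (1.2) is to make each $I-\mu_nF$ a contraction.

With $\mu_n\equiv1$ and $f=I-F$, scheme (1.1) becomes the viscosity iteration

$$x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)Tx_n \tag{1.3}$$

of Moudafi [10] and Xu [17], who take $f$ to be a contraction. Suzuki [14] admitted Meir–Keeler contractions, and Kohlenbach and Pinto [8] made his result quantitative. To our knowledge, all results that give convergence of (1.3) for every $T$ require $f$ to be at least nonexpansive.

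Contractivity plays no part in the problem $\mathrm{VI}^*(F,C)$ itself. This suggests a question: *given $F$, for which steps $\mu_n$ does (1.1) converge for every $T$?* We write $\mu^*(F)$ for the threshold (Definition 3.2) and put

$$M(F)=\sup_{x\ne y}\frac{\langle Fx-Fy,J(x-y)\rangle}{\|x-y\|^2}.$$

The answer depends on the rotations that the space admits.

(a) In every smooth space, $\mu^*(F)\le 2/M(F)$.

(b) In a finite-dimensional smooth space, equality holds for all $F$ if and only if no linear operator of norm one has a nonreal eigenvalue of modulus one. This is the case for an open dense set of norms. For these norms (1.2) is unnecessary, and (1.3) converges for every Lipschitzian $f$ of numerical radius less than one, whatever its Lipschitz constant.

(c) In a Hilbert space, $F(x)=Ax-b$ has $\mu^*(F)=2\inf\{\mathrm{Re}(1/z):z\in\Sigma(A)\}$, where $\Sigma(A)$ is an explicit part of the numerical range of the complexification of $A$. In dimension at least two, (1.2) cannot be replaced by any weaker condition on $(\delta,\lambda)$.

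We do not determine $\mu^*(F)$ for general nonlinear $F$ in Hilbert spaces. Example 5.7 shows that applying (c) to the derivatives of $F$ can give the wrong value. We also make no general assertion about the endpoint $\mu=\mu^*(F)$.

Section 2 collects auxiliary facts. Section 3 gives a convergence criterion that involves no contraction, and proves (a). Sections 4 and 5 prove (b) and (c), respectively.

## 2. PRELIMINARIES

A mapping $F:X\to X$ is $\delta$-strongly accretive, where $\delta>0$, if

$$\langle Fx-Fy,J(x-y)\rangle\ge\delta\|x-y\|^2,\quad\forall x,y\in X.$$

It is $\lambda$-strictly pseudocontractive, where $\lambda\in(0,1)$, if $G=I-F$ satisfies

$$\langle Gx-Gy,J(x-y)\rangle\ge\lambda\|Gx-Gy\|^2,\quad\forall x,y\in X.$$

In the latter case $F$ is Lipschitzian and $M(F)\le1$. Throughout, $F$ is $L$-Lipschitzian and $\delta$-strongly accretive. Strict pseudocontractivity is assumed only where stated. The numerical radius of a Lipschitzian mapping $f$ is

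$$v(f)=\sup_{x\ne y}\frac{|\langle f(x)-f(y),J(x-y)\rangle|}{\|x-y\|^2}.$$

Hilbert spaces and finite-dimensional smooth spaces are uniformly smooth. In them $J$ is continuous and $2J$ is the derivative of $\|\cdot\|^2$. We write $\mathrm{LIM}$ for a Banach limit, that is, a positive shift-invariant linear functional on $l^\infty$ with $\mathrm{LIM}\,1=1$.

**Lemma 2.1** [16]. *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n+\gamma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\beta_n\le0$, $\gamma_n\ge0$, and $\sum\gamma_n<\infty$. Then $s_n\to0$.*

The next lemma is essentially known. We include the proof to show that it does not need (1.2).

**Lemma 2.2.** *If $X$ is uniformly smooth, then $\mathrm{VI}^*(F,C)$ has a unique solution $u^*$. Every bounded sequence with $\|x_n-Tx_n\|\to0$ satisfies*

$$\limsup_{n\to\infty}\langle F(u^*),J(u^*-x_n)\rangle\le0.$$

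**Proof.** For $F=I-u$ with $u\in X$, this is contained in [4, Propositions 5.3 and 5.5] and goes back to Reich [11]. Call the corresponding solution $Qu$. Adding the inequalities for two points $u,u'$ shows that $Q$ is nonexpansive.

For general $F$, let $\tau>0$ and $w=x-y-\tau(Fx-Fy)$. Strong accretivity at the points $y+w$ and $y$ gives

$$
\begin{aligned}
(1+\tau\delta)\|w\|&\le\|w+\tau(F(y+w)-Fy)\|\\
&=\|x-y+\tau(F(y+w)-Fx)\|\le(1+\tau^2L^2)\|x-y\|.
\end{aligned}
$$

Thus $I-\tau F$ is a contraction for $\tau<\delta/L^2$; compare [6, Lemma 19]. Let $u^*$ be the fixed point of $Q(I-\tau F)$, and apply the special case to $u=u^*-\tau F(u^*)$. Uniqueness follows from strong accretivity. □

We also need a version of Lemma 2.1 in which the decrease occurs only on average. It combines the window description of Banach limits [13] with the usual corrector of the method of averaging.

**Lemma 2.3.** *Let $\lambda_n>0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Let $a_n\ge0$ and $g_n$ be bounded sequences such that*

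$$a_{n+1}\le a_n-\lambda_ng_n+\gamma_n,\qquad \gamma_n\ge0,\quad\sum\gamma_n<\infty.$$

*If there is $c>0$ with $\mathrm{LIM}\,g_n\ge c(\mathrm{LIM}\,a_n)^2$ for every Banach limit, then $a_n\to0$.*

**Proof.** Fix $\varepsilon>0$ and put $w_n=g_n-c\varepsilon(a_n-\varepsilon)$. Since $s^2-\varepsilon s+\varepsilon^2>0$ for all $s$, every Banach limit of $\{w_n\}$ is positive.

Hence there is $m$ such that $m^{-1}\sum_{k=0}^{m-1}w_{n+k}\ge0$ for all $n$. Otherwise we could choose, for each $m$, a window of length $m$ with negative average. An ultrafilter limit of these averaging functionals would be a Banach limit that is nonpositive on $\{w_n\}$.

The bounded sequence $h_n=\sum_{k=0}^{m-1}\left(1-\frac{k+1}{m}\right)w_{n+k}$ satisfies

$$h_{n+1}-h_n=\frac1m\sum_{k=0}^{m-1}w_{n+k}-w_n\ge-w_n.$$

For $b_n=a_n-\varepsilon-\lambda_nh_n$ we therefore obtain

$$b_{n+1}\le(1-c\varepsilon\lambda_n)b_n+c\varepsilon\lambda_n^2|h_n|+|\lambda_{n+1}-\lambda_n||h_{n+1}|+\gamma_n.$$

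Lemma 2.1, applied to $\max\{b_n,0\}$ for large $n$, gives $\limsup a_n\le\varepsilon$. □

## 3. MANN-TYPE STEEPEST-DESCENT METHOD WITHOUT CONTRACTIVITY

Let $X$ be smooth and let $T$ be nonexpansive with $C=\mathrm{Fix}(T)\neq\emptyset$. We study the method of [4] without the restriction $\mu_n<1$.

**Algorithm 3.1.** Let $\{\lambda_n\}\subset(0,1)$ and a bounded sequence $\{\mu_n\}\subset(0,\infty)$ satisfy

(P1) $\lambda_n\to0$ and $\sum\lambda_n\mu_n=\infty$;

(P2) $\sum|\lambda_{n+1}-\lambda_n|<\infty$ and $\mu_{n+1}-\mu_n\to0$.

Given $x_0\in X$, put

$$
\begin{cases}
y_n=\lambda_nx_n+(1-\lambda_n)Tx_n,\\
x_{n+1}=y_n-\lambda_n\mu_nF(x_n),\quad n\ge0.
\end{cases}
$$

The parameter conditions of [4, Theorem 3.5] imply (P1) and (P2).

**Definition 3.2.** A number $\mu>0$ is *safe* for $F$ if Algorithm 3.1 converges strongly to a solution of $\mathrm{VI}^*(F,\mathrm{Fix}(T))$ for every nonexpansive $T:X\to X$ with a fixed point, every $x_0$, and all parameters with $\sup\mu_n\le\mu$. The *critical step* $\mu^*(F)$ is the supremum of the safe numbers, with $\sup\emptyset=0$.

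Discarding finitely many iterates shows that $\limsup\mu_n<\mu^*(F)$ suffices for convergence.

Suppose that $X$ is uniformly smooth, and let $u^*$ be given by Lemma 2.2. The iterates are not yet known to be bounded, so we normalize them. Put

$$R_n=1+\max_{k\le n}\|x_k-u^*\|,\qquad d_n=x_{n+1}-x_n,\qquad a_n=\frac{\|d_n\|^2}{R_n^2},$$

$$g_n=\frac{\|d_n\|^2-\langle d_n-\mu_n(Fx_{n+1}-Fx_n),\,J(d_{n+1})\rangle}{R_n^2}.$$

The identity $x_{n+1}-Tx_n=\lambda_n(x_n-Tx_n-\mu_nFx_n)$ gives

$$\|x_{n+1}-Tx_n\|=O(\lambda_nR_n),\qquad 1\le R_{n+1}/R_n\le1+O(\lambda_n). \tag{3.1}$$

In particular, $\{a_n\}$ and $\{g_n\}$ are bounded.

**Proposition 3.3.** *Let $X$ be uniformly smooth. If there is $c>0$ such that $\mathrm{LIM}\,g_n\ge c(\mathrm{LIM}\,a_n)^2$ for every Banach limit, then $x_n\to u^*$.*

**Proof.** We first show that $a_n\to0$. Subtracting consecutive steps gives

$$d_{n+1}=(1-\lambda_n)(Tx_{n+1}-Tx_n)+\lambda_n\big(d_n-\mu_n(Fx_{n+1}-Fx_n)\big)+\xi_n,$$

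where

$$\xi_n=(\lambda_{n+1}-\lambda_n)(I-T-\mu_{n+1}F)x_{n+1}-\lambda_n(\mu_{n+1}-\mu_n)Fx_{n+1}.$$

Pair this with $2J(d_{n+1})$ and use

$$2(1-\lambda_n)\|d_n\|\|d_{n+1}\|\le(1-\lambda_n)^2\|d_n\|^2+\|d_{n+1}\|^2.$$

The result is

$$\|d_{n+1}\|^2\le(1+\lambda_n^2)\|d_n\|^2-2\lambda_nR_n^2g_n+2\|\xi_n\|\|d_{n+1}\|.$$

Since $R_{n+1}\ge R_n$, it follows that

$$a_{n+1}\le a_n-\lambda_n\big(2g_n-o(1)\big)+O(|\lambda_{n+1}-\lambda_n|).$$

By Lemma 2.3, $a_n\to0$, that is, $\|d_n\|=o(R_n)$.

Next we show that $\{x_n\}$ is bounded. Put $r_n=\|x_n-u^*\|$ and $\alpha_n=\lambda_n\mu_n$. Then $\|y_n-u^*\|\le r_n$ and

$$x_{n+1}-u^*+\alpha_n(Fx_{n+1}-Fu^*)=y_n-u^*+\alpha_n(Fx_{n+1}-Fx_n)-\alpha_nFu^*.$$

Pairing with $J(x_{n+1}-u^*)$ yields

$$(1+\delta\alpha_n)r_{n+1}^2\le r_nr_{n+1}+\alpha_nc_n, \tag{3.2}$$

where $c_n=L\|d_n\|r_{n+1}+\langle Fu^*,J(u^*-x_{n+1})\rangle$. In particular,

$$(1+\delta\alpha_n)r_{n+1}\le r_n+\alpha_n(L\|d_n\|+\|Fu^*\|).$$

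If $R_n\to\infty$, the last bracket is eventually at most $\delta(R_n-1)$. Then $r_{n+1}\le R_n-1$, so $R_{n+1}=R_n$ for all large $n$, a contradiction.

Thus $\{R_n\}$ is bounded, $d_n\to0$, and $\|x_n-Tx_n\|\to0$ by (3.1). Lemma 2.2 gives $\limsup c_n\le0$. Finally, (3.2) implies

$$(1+2\delta\alpha_n)r_{n+1}^2\le r_n^2+2\alpha_nc_n,$$

and Lemma 2.1 gives $r_n\to0$. □

In every space, the reflection of a segment limits the step.

**Theorem 3.4.** *In every smooth Banach space, $\mu^*(F)\le2/M(F)$. More precisely, let $\mu>2/M(F)$. Then there are $x_0$ and a nonexpansive $T$ with exactly one fixed point such that Algorithm 3.1, with $\mu_n\equiv\mu$ and $\lambda_n=1/(n+N)$, diverges for all sufficiently large $N$.*

**Proof.** Choose $a,b$ with $\mu\langle Fa-Fb,J(a-b)\rangle>2\|a-b\|^2$. Put

$$p=\frac{a+b}{2},\qquad e=\frac{a-b}{2},\qquad \varphi=\frac{J(e)}{\|e\|^2},$$

and let $\chi$ be the projection of $\mathbb R$ onto $[-2,2]$. The mapping

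$$Tx=p-\chi(\varphi(x-p))\,e$$

is nonexpansive, and $\mathrm{Fix}(T)=\{p\}$.

Let $f=I-\mu F$ and $h(t)=\varphi(f(p+te)-p)$. Then $h$ is Lipschitzian, and

$$h(-1)-h(1)-2=\mu\varphi(Fa-Fb)-4>0.$$

Choose $\eta\in(0,\frac12)$ such that $h(-t)-h(t)-2t\ge\eta$ on $[1,1+\eta]$.

Take $x_0=a$ and put $t_n=\varphi(x_n-p)$, so that $t_0=1$. For large $N$, induction gives $\|x_n-p\|\le3\|e\|$. Hence $x_{n+1}=Tx_n+O(\lambda_n)$ and $x_n=p+t_ne+O(\lambda_n)$, with constants independent of $n$ and $N$. Therefore

$$t_{n+1}=-(1-\lambda_n)\chi(t_n)+\lambda_nh(t_n)+O(\lambda_n^2). \tag{3.3}$$

Let $N$ be large. If $t_n>1+\eta$, then $t_{n+2}\ge1+\eta-O(\lambda_n)\ge1$. If $1\le t_n\le1+\eta$, then $|t_{n+1}|<2$, and two applications of (3.3) give

$$t_{n+2}=t_n+\lambda_n\big(h(-t_n)-h(t_n)-2t_n\big)+O(\lambda_n^2)\ge t_n.$$

Thus $t_{2k}\ge1$ for all $k$, while $\limsup t_{2k+1}\le-1$. □

## 4. THE CRITICAL STEP IN FINITE-DIMENSIONAL SPACES

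Let $X$ be finite-dimensional. We determine when the bound of Theorem 3.4 is attained by every $F$.

**Definition 4.1.** The space $X$, or its norm, is *rigid* if no linear $W:X\to X$ with $\|W\|\le1$ has a nonreal eigenvalue of modulus one.

The following proposition transfers this linear condition to nonlinear mappings.

**Proposition 4.2.** *Let $X$ be finite-dimensional and smooth, and let $S:X\to X$ be nonexpansive. Let $\{z_k\}_{k\in\mathbb Z}$ be bounded, with $Sz_k=z_{k+1}$.*

(i) *There are $p\in\mathrm{Fix}(S)$ and a linear $W$ with $\|W\|\le1$ such that $W^*J(z_{k+1}-p)=J(z_k-p)$ for all $k$.*

(ii) *If $X$ is rigid, then $J(z_{k+2}-z_{k+1})=-J(z_{k+1}-z_k)$ for all $k$.*

**Proof.** (i) The closure $\Omega$ of $\{z_k\}$ is compact and $S(\Omega)=\Omega$. A nonexpansive surjection of a compact metric space onto itself is an isometry [7]. Let $\nu$ be an $S$-invariant probability measure on $\Omega$.

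The distance to the support of $\nu$ is an $S$-invariant continuous function on $\Omega$. It is therefore constant, and so it vanishes. Thus $\nu$ has full support.

The function $\Phi(x)=\int\|z-x\|^2\,d\nu(z)$ is convex, coercive, and differentiable. Moreover,

$$\Phi(Sx)=\int\|Sz-Sx\|^2\,d\nu(z)\le\Phi(x).$$

Its set of minimizers is thus compact, convex, and $S$-invariant, and by Brouwer's theorem it contains a fixed point $p$. Translate so that $p=0$. Minimality and invariance give

$$\int J(z)\,d\nu(z)=\int J(Sz)\,d\nu(z)=0. \tag{4.1}$$

Also $\|Sz\|\le\|z\|$, and the two sides have the same integral. Hence $\|Sz\|=\|z\|$ on $\Omega$.

By the Arzelà–Ascoli theorem, the mappings $h\mapsto S(th)/t$ converge locally uniformly, along some sequence $t\to0^+$, to a nonexpansive mapping $S_0$. For $z\in\Omega$,

$$
\begin{aligned}
\|Sz\|^2-2\langle S(th),J(Sz)\rangle&\le\|Sz-S(th)\|^2\\
&\le\|z-th\|^2=\|z\|^2-2t\langle h,J(z)\rangle+o(t).
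\end{aligned}
$$

Thus $\langle S_0h,J(Sz)\rangle\ge\langle h,J(z)\rangle$. Both sides are continuous in $z$ and have integral zero by (4.1). Consequently,

$$\langle S_0h,J(Sz)\rangle=\langle h,J(z)\rangle,\quad\forall h\in X,\ z\in\Omega.$$

By Rademacher's theorem, $S_0$ has a derivative $W$ at some point, and $\|W\|\le1$. Differentiating the last identity there proves (i).

(ii) Since $W$ is power bounded, its eigenvalues of modulus one are semisimple. By rigidity they belong to $\{1,-1\}$. Hence $W^j(W^2-I)\to0$.

Put $\psi_k=J(z_k)$. This sequence is bounded, and

$$\psi_k-\psi_{k+2}=\big(W^j(W^2-I)\big)^*\psi_{k+j+2}\to0\quad\text{as }j\to\infty.$$

So $\psi_{k+2}=\psi_k$, which means that $J(z)+J(Sz)$ is constant on $\Omega$. By (4.1) the constant is zero, and $\psi_{k+1}=-\psi_k$.

Let $r$ be the common value of $\|z_k\|$. Then

$$\langle z_{k+1}-z_k,2\psi_{k+1}\rangle=4r^2,\qquad\|2\psi_{k+1}\|=2r,\qquad\|z_{k+1}-z_k\|\le2r.$$

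Therefore $J(z_{k+1}-z_k)=2\psi_{k+1}$, and (ii) follows. □

**Theorem 4.3.** *For a finite-dimensional smooth space $X$, the following are equivalent:*

(i) *$X$ is rigid;*

(ii) *$\mu^*(F)=2/M(F)$ for every Lipschitzian strongly accretive $F:X\to X$;*

(iii) *iteration (1.3) converges for every Lipschitzian $f$ with $v(f)<1$, every nonexpansive $T$ with a fixed point, every $x_0$, and every $\{\lambda_n\}$ satisfying (P1) and (P2) with $\mu_n\equiv1$.*

**Proof.** (i) $\Rightarrow$ (ii). By Theorem 3.4, it suffices to show that every $\mu<2/M(F)$ is safe. Run Algorithm 3.1 with $\mu_n\le\mu$. We claim that

$$\|J(d_{n+1})+J(d_n)\|=o(R_n). \tag{4.2}$$

Given any sequence $n_i\to\infty$, put

$$S_i(x)=\frac{T(u^*+R_{n_i}x)-u^*}{R_{n_i}},\qquad z_k^i=\frac{x_{n_i+k}-u^*}{R_{n_i}}\quad(k\ge-n_i).$$

The mappings $S_i$ are nonexpansive and fix $0$. By (3.1), for each $k\in\mathbb Z$,

$$\limsup_{i\to\infty}\|z_k^i\|\le1,\qquad z_{k+1}^i-S_iz_k^i\to0.$$

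Along a subsequence, $S_i\to S$ locally uniformly and $z_k^i\to z_k$ for every $k$. These limits satisfy the hypotheses of Proposition 4.2. Along that subsequence,

$$\frac{J(d_{n_i+1})+J(d_{n_i})}{R_{n_i}}\to J(z_2-z_1)+J(z_1-z_0)=0.$$

This proves (4.2). Substituting it in the definition of $g_n$, we get

$$g_n=2a_n-\mu_n\frac{\langle Fx_{n+1}-Fx_n,J(d_n)\rangle}{R_n^2}+o(1)\ge\big(2-\mu M(F)\big)a_n+o(1).$$

Since $\{a_n\}$ is bounded, Proposition 3.3 applies.

(ii) $\Rightarrow$ (iii). The mapping $F=I-f$ is $(1-v(f))$-strongly accretive, and $M(F)\le1+v(f)<2$. Hence $\mu=1$ is safe.

(iii) $\Rightarrow$ (i). Suppose that $\|W\|\le1$ and that $W$ has a nonreal eigenvalue $\zeta$ with $|\zeta|=1$. Then there is an injective real-linear map $E:\mathbb C\to X$ such that

$$WE(w)=E(\zeta w),\quad\forall w\in\mathbb C. \tag{4.3}$$

The real polynomial

$$\pi(t)=\frac{t(t^2-\zeta^2)(t^2-\bar\zeta^2)}{|1-\zeta^2|^2}$$

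satisfies $\pi(\pm1)=\pm1$ and $\pi(\zeta)=0$. On the unit sphere of $X$, put

$$\alpha(x)=\langle Wx,J(x)\rangle,\qquad\beta(x)=\langle\pi(W)x,J(x)\rangle.$$

If $\alpha(x)=\pm1$, smoothness gives $W^*J(x)=\pm J(x)$, and so $\beta(x)=\alpha(x)$. Thus the relatively open set $U=\{\alpha\beta>\frac12\}$ contains $\{|\alpha|=1\}$.

On $U$ we have $(\alpha-\eta\beta)^2\le1-\eta+O(\eta^2)$ for $\eta>0$. On the compact complement of $U$, the function $|\alpha|$ is bounded away from $1$. Hence $f=W-\eta\pi(W)$ has $v(f)<1$ for small $\eta>0$.

But $f=W$ on $E(\mathbb C)$. With $T=W$ and $x_0=E(1)$, iteration (1.3) produces $x_n=E(\zeta^n)$, which diverges. □

**Corollary 4.4.** *In a rigid finite-dimensional smooth space, [4, Theorem 3.5] holds without the hypothesis $\delta+\lambda>1$. It remains valid for bounded positive steps with $\limsup\mu_n<2$.*

**Proof.** A strictly pseudocontractive $F$ has $M(F)\le1$, so $\mu^*(F)\ge2$. □

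Euclidean spaces and the spaces $l_p^d$ are not rigid in dimension at least two, since they admit a quarter turn in a coordinate plane. They are exceptional in this respect. We give the set of norms on $\mathbb R^d$ the topology of uniform convergence on the Euclidean unit sphere.

**Theorem 4.5.** *Among all norms on $\mathbb R^d$, the rigid norms form an open set, and the smooth rigid norms form a dense set.*

**Proof.** Let nonrigid norms $N_i$ converge to a norm $N$, with operators $W_i$ and eigenvalues $\zeta_i$ as in Definition 4.1. Replacing $W_i$ by a suitable power, we may assume that $|\mathrm{Im}\,\zeta_i|\ge1/\sqrt2$. A cluster point of $(W_i,\zeta_i)$ shows that $N$ is not rigid. This proves openness.

Let $|\cdot|$ be the Euclidean norm. Every norm can be approximated by a norm $\max_{i\le r}|\varphi_i(x)|$ with $\varphi_i$ linear. This in turn is approximated by $q_0^{1/(2m)}$, where

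$$q_0(x)=\sum_{i\le r}\varphi_i(x)^{2m}+(\eta|x|)^{2m},$$

$\eta>0$ is small, and $m>2d$ is a large even integer.

Let $\mathcal Q$ be the space of real homogeneous polynomials of degree $2m$ on $\mathbb R^d$. Every $q\in\mathcal Q$ near $q_0$ is positive and has positive definite Hessian away from $0$. Thus $q^{1/(2m)}$ is a smooth norm. It suffices to show that almost all these norms are rigid.

Suppose that one of them is not, and take $\zeta$ and $E$ as in (4.3). Then $q(E(\zeta w))\le q(E(w))$, and integration over $|w|=1$ forces equality. Write

$$q(E(w))=\sum_{j=-m}^{m}c_j(E,q)\,w^{m+j}\bar w^{m-j}.$$

We obtain $c_j(E,q)(\zeta^{2j}-1)=0$. Since $\zeta^2\ne1$, at least one of any two consecutive coefficients vanishes. So $c_j(E,q)=0$ for all $j$ in some set $I\subset\{1,\dots,m\}$ with $m/2$ elements.

Fix such a set $I$. For injective $E$, the real-linear map $q\mapsto(c_j(E,q))_{j\in I}$ is onto $\mathbb C^{m/2}$, because every form on a plane extends to $\mathbb R^d$. The pairs $(E,q)$ for which it vanishes therefore form a smooth manifold of dimension

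$$2d+\dim\mathcal Q-m<\dim\mathcal Q.$$

The projection of this manifold to $\mathcal Q$ has measure zero, and there are only finitely many sets $I$. □

**Remark 4.6.** Lemmens and van Gaans [9] related the orbits of nonexpansive mappings in strictly convex spaces to linear isometries of 1-complemented subspaces. Proposition 4.2 is in the same spirit, but it assumes smoothness only and linearizes the action on supporting functionals. Minimizing a mean square distance is a standard device, used for instance in [4, Proposition 5.3]. Theorem 4.5 is akin to the result of Bosznay and Garay [2] that generic norms admit only trivial projections of norm one.

## 5. THE CRITICAL STEP IN HILBERT SPACES

Let $H$ be a nonzero real Hilbert space of any dimension. For a bounded linear operator $B$ and orthonormal vectors $x,y$, put

$$\sigma_B(x,y)=\frac{\langle Bx,x\rangle+\langle By,y\rangle}{2}+i\,\frac{\langle Bx,y\rangle-\langle By,x\rangle}{2}.$$

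Identify $\mathrm{span}\{x,y\}$ with $\mathbb C$ by $x=1$, $y=i$. The compression of $B$ to this plane then has the form $w\mapsto\sigma_B(x,y)w+\gamma\bar w$ for some $\gamma\in\mathbb C$. Define

$$\Sigma(B)=\{\langle Bx,x\rangle:\|x\|=1\}\cup\{\sigma_B(x,y):x,y\text{ orthonormal}\},$$

$$\omega(B)=\sup\{|z|:z\in\Sigma(B)\}.$$

Clearly $\omega(B)\le\|B\|$. The symmetric and skew parts of $B$ each have norm at most $\omega(B)$, so $\|B\|\le2\omega(B)$.

**Proposition 5.1.** *Let $\mathrm{LIM}$ be a Banach limit, and let $\{u_n\}\subset H$ be bounded with*

$$\mathrm{LIM}_n\,|\langle u_{n+1},u_{n+k+1}\rangle-\langle u_n,u_{n+k}\rangle|=0,\quad\forall k\ge0. \tag{5.1}$$

*Then $\mathrm{LIM}\,\langle Bu_n,u_{n+1}\rangle\le\omega(B)\,\mathrm{LIM}\,\|u_n\|^2$.*

**Proof.** On the complexification of $H$, let $(z|z')$ be the Hermitian product, linear in $z$, and let $z\cdot z'$ be the bilinear extension of the real product. We first claim that

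$$\mathrm{Re}\big(e^{-i\theta}(Bz|z)\big)\le\omega(B)\big(\|z\|^2+|\sin\theta|\,|z\cdot z|\big). \tag{5.2}$$

After multiplying $z$ by a scalar of modulus one, we may assume that $z\cdot z\ge0$. If $z$ is then real, (5.2) is clear. Otherwise $z=sx+ity$, with $x,y$ orthonormal and $s\ge t>0$. With $\sigma=\sigma_B(y,x)$,

$$(Bz|z)=(s^2-t^2)\langle Bx,x\rangle+2t^2\sigma+2it(s-t)\,\mathrm{Im}\,\sigma.$$

The first two terms have total modulus at most $\omega(B)\|z\|^2$. The third is purely imaginary, and $2t(s-t)\le s^2-t^2=z\cdot z$. This proves (5.2).

We may assume that $\|u_n\|\le1$. Fix $m$ and put

$$z_n(\theta)=m^{-1/2}\sum_{k=0}^{m-1}e^{-ik\theta}u_{n+k}.$$

Writing $\int$ for the mean over $\theta\in[0,2\pi]$, we have

$$\int\|z_n\|^2=\frac1m\sum_{k=0}^{m-1}\|u_{n+k}\|^2\le1,\qquad\int e^{-i\theta}(Bz_n|z_n)=\frac1m\sum_{k=0}^{m-2}\langle Bu_{n+k},u_{n+k+1}\rangle.$$

By (5.1), $|z_{n+1}\cdot z_{n+1}-z_n\cdot z_n|\le\eta_n$, where $\eta_n$ is independent of $\theta$ and $\mathrm{LIM}\,\eta_n=0$. On the other hand, $\|z_{n+1}-e^{i\theta}z_n\|\le2m^{-1/2}$. Hence

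$$2|\sin\theta|\,|z_n\cdot z_n|=|e^{2i\theta}-1|\,|z_n\cdot z_n|\le\eta_n+4m^{-1/2}\|z_n\|+4m^{-1}.$$

Insert this in (5.2), take the mean over $\theta$, and apply $\mathrm{LIM}$. We get

$$\Big(1-\frac1m\Big)\mathrm{LIM}\,\langle Bu_n,u_{n+1}\rangle\le\omega(B)\big(\mathrm{LIM}\,\|u_n\|^2+4m^{-1/2}\big).$$

Let $m\to\infty$. □

**Proposition 5.2.** *Suppose that $I-\mu F=B+h$, where $B$ is bounded and linear, $h$ is $\ell$-Lipschitzian, and $\rho=\omega(B)+\ell<1$. Then $\mu$ is safe for $F$.*

**Proof.** Run Algorithm 3.1 with $\mu_n\le\mu$, and fix a Banach limit. Put

$$\theta_n=\frac{\mu_n}{\mu},\qquad e_n=\frac{x_n-u^*}{R_n},\qquad w_n=e_{n+1}-e_n.$$

Then $\|e_n\|\le1$, and (3.1) gives $w_n=d_n/R_n+o(1)$. Therefore

$$
\begin{aligned}
g_n\ge{}&\theta_n\big(\|w_n\|^2-\langle Bw_n,w_{n+1}\rangle-\ell\|w_n\|\|w_{n+1}\|\big)\\
&+(1-\theta_n)\big(\|w_n\|^2-\langle w_n,w_{n+1}\rangle\big)-o(1).
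\end{aligned}
\tag{5.3}
$$

Let $s=\mathrm{LIM}\,\theta_n\|w_n\|^2$ and $t=\mathrm{LIM}\,(1-\theta_n)\|w_n\|^2$, so that $s+t=\mathrm{LIM}\,a_n\le4$.

We begin with the first term of (5.3). Let $b_n$ be either $\|e_n\|^2$ or $\|e_{n+k}-e_n\|^2$ with $k$ fixed. By (3.1) and the nonexpansiveness of $T$, we have $b_{n+1}\le b_n+o(1)$. Thus

$$|b_{n+1}-b_n|\le b_n-b_{n+1}+o(1),$$

and $\mathrm{LIM}\,|b_{n+1}-b_n|=0$. By polarization, $\{e_n\}$ satisfies (5.1), and hence so does $\{w_n\}$. Since $\theta_{n+1}-\theta_n\to0$, so does $\{\sqrt{\theta_n}\,w_n\}$. By Proposition 5.1 and the Cauchy–Schwarz inequality, the Banach limit of the first term is at least $(1-\rho)s$.

For the second term, put $p_n=\sqrt{1-\theta_n}\,e_n$ and $q_n=p_{n+1}-p_n$. Then $q_n=\sqrt{1-\theta_n}\,w_n+o(1)$, so the Banach limit of this term is $\frac12\mathrm{LIM}\,\|q_{n+1}-q_n\|^2$. Shift invariance gives

$$t=\mathrm{LIM}\,\|q_n\|^2=\mathrm{LIM}\,\langle p_{n+1},q_n-q_{n+1}\rangle\le\big(\mathrm{LIM}\,\|q_{n+1}-q_n\|^2\big)^{1/2}.$$

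Altogether,

$$\mathrm{LIM}\,g_n\ge(1-\rho)s+\frac{t^2}{2}\ge\frac{1-\rho}{8}(s+t)^2,$$

and Proposition 3.3 applies. □

**Theorem 5.3.** *Let $F(x)=Ax-b$ on a real Hilbert space, where $A$ is bounded and linear and $\langle Ax,x\rangle\ge\delta\|x\|^2$ for some $\delta>0$. Then*

$$\mu^*(F)=\inf_{z\in\Sigma(A)}\frac{2\,\mathrm{Re}\,z}{|z|^2}. \tag{5.4}$$

*For each $\mu>\mu^*(F)$, divergence occurs for suitable $T$ and $x_0$ with $\mu_n\equiv\mu$ and $\lambda_n=1/(n+N)$, where $N$ is large.*

**Proof.** Denote the infimum by $\bar\mu$. Every $z\in\Sigma(A)$ satisfies $\delta\le\mathrm{Re}\,z\le M(F)$ and $|z|\le\|A\|$, so $\bar\mu>0$. If $0<\mu<\bar\mu$, then

$$|1-\mu z|^2\le1-2\mu\delta(1-\mu/\bar\mu),\quad\forall z\in\Sigma(A).$$

Hence $\omega(I-\mu A)<1$, and $\mu$ is safe by Proposition 5.2.

Now let $\mu>\bar\mu$, and choose $z\in\Sigma(A)$ such that $\beta=1-\mu z$ has $|\beta|>1$. If $z$ is real, then $\mu>2/z\ge2/M(F)$, and Theorem 3.4 applies. Otherwise $z=\sigma_A(x,y)$ for some orthonormal $x,y$.

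Since $A$ is invertible, a translation reduces the problem to $b=0$. Let $P$ be the orthogonal projection onto $\mathrm{span}\{x,y\}=\mathbb C$, and put

$$\zeta=\beta/|\beta|,\qquad T=\zeta P,\qquad B=I-\mu A.$$

Then $\zeta$ is nonreal, $\mathrm{Fix}(T)=\{0\}$, and $PBw=\beta w+\gamma\bar w$ on the plane. The iteration reads

$$x_{n+1}=(1-\lambda_n)\zeta Px_n+\lambda_nBx_n.$$

Take $x_0=x$ and put $w_n=Px_n$. For large $N$, induction gives

$$\|x_n-w_n\|\le8\|B\|\lambda_n|w_n|.$$

Indeed, this bound implies $\|x_n\|\le2|w_n|$ and $|w_{n+1}|\ge|w_n|/2$, while $x_{n+1}-w_{n+1}=\lambda_n(I-P)Bx_n$ and $\lambda_n\le2\lambda_{n+1}$. Consequently,

$$w_{n+1}=\zeta\big(1+\lambda_n(|\beta|-1)\big)w_n+\lambda_n\gamma\bar w_n+O(\lambda_n^2|w_n|),$$

with a constant independent of $n$ and $N$. The substitution

$$\hat w_n=w_n+\lambda_n\frac{\gamma}{\zeta-\bar\zeta}\,\bar w_n$$

removes the conjugate term and leaves

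$$\hat w_{n+1}=\zeta\big(1+\lambda_n(|\beta|-1)\big)\hat w_n+O(\lambda_n^2|\hat w_n|).$$

For large $N$ we have $\hat w_0\ne0$ and $|\hat w_{n+1}|\ge\big(1+\frac12\lambda_n(|\beta|-1)\big)|\hat w_n|$. Hence $\|x_n\|\to\infty$. □

**Corollary 5.4.** *Let $f(x)=Bx+b$ on a Hilbert space, with $B$ bounded and linear and $I-B$ strongly accretive. If $\omega(B)<1$, then (1.3) converges strongly under (P1) and (P2) for every nonexpansive $T$ with a fixed point. If $\omega(B)>1$, it diverges for some such $T$, $x_0$, and $\{\lambda_n\}$. When the space is complex and $B$ is complex-linear, $\omega(B)$ is the usual complex numerical radius of $B$.*

**Proof.** The first two assertions follow from Proposition 5.2 and Theorem 5.3 with $\mu=1$. For the last, let $(\cdot|\cdot)$ be the complex inner product, whose real part is $\langle\cdot,\cdot\rangle$. For $x,y$ orthonormal in the real sense, put $w_\pm=(x\pm iy)/2$. Then

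$$\sigma_B(x,y)=(Bw_-|w_-)+\overline{(Bw_+|w_+)},\qquad\|w_+\|^2+\|w_-\|^2=1.$$

So $\omega(B)$ is at most the complex numerical radius. The choice $y=ix$ gives equality. □

We now return to hypothesis (1.2), allowing nonlinear $F$.

**Corollary 5.5.** *Let $\dim H\ge2$, and let $\delta,\lambda\in(0,1)$ with $\delta+\lambda\le1$. The minimum of $\mu^*(F)$ over all $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive $F:H\to H$ is*

$$\mu_0=\frac{2\delta\lambda}{2\delta\lambda+1-\delta-\lambda}.$$

*For every such pair $(\delta,\lambda)$, the conclusion of [4, Theorem 3.5] fails for some data satisfying all its other hypotheses.*

**Proof.** Note that $\mu_0\le1$. The mapping $G=I-F$ satisfies

$$\lambda\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle\le(1-\delta)\|x-y\|^2.$$

For $0<\mu<\mu_0$, the squared Lipschitz constant of $I-\mu F=(1-\mu)I+\mu G$ is therefore at most

$$(1-\mu)^2+2\mu(1-\mu)(1-\delta)+\mu^2\frac{1-\delta}{\lambda}=1-2\mu\delta\Big(1-\frac{\mu}{\mu_0}\Big)<1.$$

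Proposition 5.2 with $B=0$ gives $\mu^*(F)\ge\mu_0$.

Let $K$ be a quarter turn on a plane $\Pi$ and zero on $\Pi^\perp$. Take

$$G=(1-\delta)I+\kappa K,\qquad\kappa^2=\frac{1-\delta}{\lambda}-(1-\delta)^2.$$

Then $F=I-G$ belongs to the class, and $\delta\pm i\kappa\in\Sigma(F)$. By (5.4), $\mu^*(F)\le2\delta/(\delta^2+\kappa^2)=\mu_0$.

If $\delta+\lambda<1$, Theorem 5.3 gives divergence with any constant step in $(\mu_0,1)$. If $\delta+\lambda=1$, then $G$ is nonexpansive, acts on $\Pi$ as a rotation, and fixes only $0$. Take $T=G$, $\lambda_n=1/(n+2)$, $\mu_n=1-\lambda_n$, and $0\ne x_0\in\Pi$. Then

$$x_{n+1}=(1-\lambda_n^2)Gx_n+\lambda_n^2x_n.$$

Thus $\|x_{n+1}\|\ge(1-2\lambda_n^2)\|x_n\|$, and $x_n\not\to0$. □

**Example 5.6.** (i) On the Euclidean plane, let

$$A=\begin{pmatrix}1&2a\\0&1\end{pmatrix},\qquad 0<a<1.$$

Then $\Sigma(A)=[1-a,1+a]\cup\{1\pm ia\}$, so $\mu^*(A)=2/(1+a)>1$. In contrast, $I-\mu A$ is a contraction only for

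$$\mu<2\min_{\|y\|=1}\langle A^{-1}y,y\rangle=2(1-a).$$

The critical step can therefore exceed the contraction bound by an arbitrarily large factor. The viscosity mapping $f=I-A$ has norm $2a$, and (1.3) converges for every $T$ with a fixed point. By Corollary 5.4 and the bound $\|B\|\le2\omega(B)$, the limiting value $2$ cannot be exceeded in the setting of that corollary.

(ii) Let $F=\frac12I+tK$, where $K$ is the quarter turn of $\mathbb R^2$. For the Euclidean norm, $\mu^*(F)=4/(1+4t^2)$. By Theorem 4.5, there are smooth rigid norms converging to the Euclidean norm. Their duality mappings are gradients of convex functions, so they converge uniformly on bounded sets to the identity. Thus $F$ is eventually strongly accretive for these norms, $M(F)\to\frac12$, and Theorem 4.3 gives $\mu^*(F)\to4$. For $t\ne0$, the critical step is therefore discontinuous as a function of the norm.

**Example 5.7.** Formula (5.4) does not extend to nonlinear $F$ by taking the infimum over derivatives. On $H=\mathbb C$, let

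$$
f(z)=\begin{cases}\frac i7\,(6z+\bar z^3),&|z|\le1,\\[2pt] \frac i7\,(6z/|z|+z^{-3}),&|z|>1.\end{cases}
$$

This mapping is Lipschitzian. Off the unit circle,

$$\omega(f'(z))=\max\{|f_z|,\ |\mathrm{Re}\,f_z|+|f_{\bar z}|\}.$$

Inside the circle, $f_z=6i/7$ and $|f_{\bar z}|\le3/7$. Outside, $f_z=\frac{3i}{7}(|z|^{-1}-z^{-4})$ and $|f_{\bar z}|\le3/7$. Hence $\omega(f'(z))\le6/7$.

It follows that $F=I-f$ is $\frac17$-strongly accretive, and that (5.4) assigns each derivative $F'(z)$, $|z|\ne1$, a value of at least $14/13$. However, $f(z)=iz$ whenever $z^4=1$. With $Tz=iz$, $\mu_n\equiv1$, and $x_0=1$, we get $x_n=i^n$. Thus $\mu^*(F)\le1$.

**Remark 5.8.** Asymptotic stationarity of inner products, of which (5.1) is a form, is familiar from nonlinear ergodic theory [3]. Exact convergence conditions for the Mann iteration of a single linear operator appear in [1]. The numerical radius has also been used in place of the norm for linear iterations; see [15] and the references there. Those results concern linear recursions, whereas in Theorem 5.3 the mapping $T$ ranges over all nonexpansive mappings with a fixed point.
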